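\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm T}
\newcommand{\R}{\mathbb R}
\newcommand{\OOG}{\mathit{OOG}}
\newcommand{\yp}{y_{\rm p}}
\newcommand{\yr}{y_{\rm r}}
\newcommand{\tu}{\tau_{\rm u}}
\newcommand{\ty}{\tau_{\rm y}}
\newcommand{\hu}{h_{\rm u}}
\newcommand{\hy}{h_{\rm y}}
\newcommand{\du}{d_{\rm u}}
\newcommand{\dy}{d_{\rm y}}
\newcommand{\cA}{\mathcal A}
\newcommand{\sP}{\mathsf P}
\newcommand{\sR}{\mathsf R}
\newcommand{\sX}{\mathsf X}
\newcommand{\sF}{\mathsf F}

\title{Asymptotically Exact Output-to-Output Gain Bounds for Stable Observer-Based Systems with Slowly Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

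\begin{document}
\maketitle

\begin{abstract}
Network delays change how much damage a perturbation can cause before it is detected. We study the worst-case output-to-output gain (OOG) of a nominally stable observer-based loop with independent bounded delays in the measurement and actuation channels, whose derivatives are bounded above by a constant smaller than one. For arbitrary sensor, actuator and physical perturbation channels, we give an algebraic necessary and sufficient condition for the gain to be finite. It does not involve the size of the delays. If the gain is finite and the loop is uniformly exponentially stable over the delay class, an explicit sequence of finite, but very large, families of linear matrix inequalities (LMIs) gives upper bounds that converge to the OOG with error $O(1/N)$ at level $N$. Four LMIs of fixed size give a bound that becomes exact as the delays shrink. They certify finiteness whenever it holds, provided that the rate of the measurement delay is also bounded below. An example shows that every nonnegative Lyapunov--Krasovskii functional can overestimate the gain by an arbitrarily large factor.
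\end{abstract}

\section{Introduction}

When a control loop is closed over a network, measurements and commands arrive late, and their age varies in time. The effect of such delays on stability and performance is a classical subject; see \cite{Fridman,Gu}. The same network gives faults and attackers access to the loop. A residual generator reveals many of these perturbations, but it may respond only weakly to those that harm the plant most.

The output-to-output gain (OOG) of \cite{T15} is the largest performance energy compatible with unit residual energy. For delay-free systems, semidefinite programs for this gain and conditions for its unboundedness are developed in \cite{T21,AT}, and a cyclic variant is treated in \cite{Arn}. The closest work to ours is that of Seifullaev and Teixeira \cite{ST}, who consider an observer-based loop with two time-varying delays. Their main result \cite[Theorem~1]{ST} is a sufficient LMI condition for $\OOG\le1/\gamma$, obtained from a nonnegative Lyapunov--Krasovskii functional.

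A natural way to sharpen that result would be to enrich the functional. For constant delays, Bessel--Legendre functionals give asymptotically necessary stability tests \cite{BSG} and sufficient tests for quadratic supply rates \cite{EG}. For the OOG this route cannot be exact. A nonnegative functional compares the two output energies on every finite horizon, whereas a perturbation may reach the residual only after the damage is done. As we show below, this makes the approach infeasible as soon as an actuator or physical perturbation reaches the performance output through the plant. For sensor perturbations it can be arbitrarily conservative.

We proceed differently. The residual determines the controller state through a stable delay-free filter, and this reduces finiteness of the gain to a property of the plant. We then run the plant and the controller on a common clock, in which the measurement delay becomes an affine parameter. Throughout, the delay-free loop is assumed stable. Our contributions are the following.
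\begin{itemize}
\item \emph{Exact finiteness criterion.} Theorem~\ref{thm:finite} decides whether the OOG is finite. If the rate of the measurement delay is bounded below, the gain is finite for all delay bounds exactly when it is finite without delays.
\item \emph{Necessary and sufficient LMIs.} For loops that are uniformly exponentially stable over the delay class, Theorem~\ref{thm:main} characterizes the inequality $\OOG<1/\gamma$ and gives bounds that converge to the true gain. No rank condition is imposed on the perturbation channels. The number of LMIs is very large.
\item \emph{LMIs of fixed size.} Theorem~\ref{thm:small} gives a tractable bound. Whenever the finiteness criterion holds, this bound is asymptotically exact for small delays. If the rate of the measurement delay is also bounded below, it is finite for all delay bounds.
\end{itemize}
One boundary case is covered only in part. If the measurement delay can both grow at unit rate and fall arbitrarily fast, we need an additional condition that excludes aliasing, and we do not prove that this condition is necessary.

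Several ingredients are borrowed. The plant reduction is a variant of the structure algorithm \cite{Silverman}. Changes of the time variable are an established tool for varying delays, see \cite{Kisole}, and hiding an actuator attack between measurements is known for sampled-data systems \cite{Kim}. We also use chattering controls \cite{Warga}, indefinite storage functions \cite{vdS} and the delay estimate of \cite{KL}. Indexing LMIs by finite paths follows the idea of \cite{LD}, and the sine windows come from the theory of band operators \cite{CCL}.

Section~2 states the problem, and Section~3 proves the two exact results. Section~4 treats bounded rates, small delays and actuator perturbations. Examples are given in Section~5, and conclusions in Section~6.

\section{Problem Formulation}

Written in terms of the plant state $x$ and the observer state $\hat x$, the loop of \cite{ST} is
\begin{equation}\label{loop}
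\begin{aligned}
\dot x(t)&=Ax(t)+Bw(t)+Ea(t), & w(t)&=u(t-\tu(t)),\\
\dot{\hat x}(t)&=A_L\hat x(t)+K\yr(t), & u(t)&=L\hat x(t),\\
\yp(t)&=Hx(t)+Dw(t)+Fa(t), & \yr(t)&=Cx(t-\ty(t))+Ja(t)-C\hat x(t),
\end{aligned}
\end{equation}
where $A_L=A+BL$. The input $a=(a_{\rm u},a_{\rm y},a_{\rm p})$ collects the actuator, sensor and physical perturbations, and
\[
E=[B\Gamma_{\rm u},\,0,\,\Gamma_{\rm p}],\qquad J=[0,\,\Gamma_{\rm y},\,0],\qquad F=[D\Gamma_{\rm u},\,0,\,0].
\]
\emph{We assume throughout that $A_L$ and $A-KC$ are Hurwitz.}

A pair of locally absolutely continuous delays is \emph{admissible} if, almost everywhere,
\begin{equation}\label{class}
0\le\tu\le\hu,\quad \dot\tau_{\rm u}\le\du,\qquad
0\le\ty\le\hy,\quad -\mu\le\dot\tau_{\rm y}\le\dy .
\end{equation}
Here $\hu,\hy>0$, $\du,\dy\in[0,1]$ and $\mu\in[0,\infty]$. We put $h=\hu+\hy$. The class of \cite{ST} is obtained for $\mu=\infty$. The combination $\mu=\infty$, $\dy=1$ is called the \emph{sampling case}, since the measurement channel can then approximate a sample-and-hold device.

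The class is shift invariant, so we work on the whole real line. A signal is \emph{initially zero} if it vanishes on a left half-line. A \emph{trajectory} is an initially zero solution of \eqref{loop} with $a$ locally square integrable. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L_2(\R)$ norm of a signal or the spectral norm of a matrix. The worst-case gain is
\begin{equation}\label{oog}
\OOG=\sup\bigl\{\|\yp\|^2:\ \|\yr\|^2\le1\bigr\},
\end{equation}
where the supremum is over all admissible delays and all trajectories. This is the quantity bounded in \cite[Theorem~1]{ST}. It is the least $g\ge0$ such that $\|\yp\|^2\le g\|\yr\|^2$ whenever $\yr\in L_2$. The input $a$ may grow without bound.

Some statements use the following property.
\begin{itemize}
\item[(S)] For $a=0$, the loop is uniformly exponentially stable, with constants common to all admissible delays.
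\end{itemize}
Since the delay-free loop is Hurwitz, the standard Razumikhin argument \cite{Fridman,Gu} shows that (S) holds for all sufficiently small $\hu,\hy$, with constants independent of the rate bounds.

Let $\mathcal V$ be the reachable subspace of $(A,E)$. We call the performance output \emph{exposed} if $F\ne0$ or $H\mathcal V\ne\{0\}$, that is, if the open-loop transfer function from $(a_{\rm u},a_{\rm p})$ to $\yp$ is nonzero.

The letter $c$ denotes positive constants that may change from line to line. They may depend on the matrices and on the bounds in \eqref{class}, but not on the delay functions, the signals or the level $N$ introduced later.

\section{Main result: exact analysis of the output-to-output gain}

\subsection{Reduction of the plant}

Actuator and physical perturbations have no feedthrough to the residual, which makes the problem singular. To remove the singularity, we apply the following steps to the delay-free plant model
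\[
\dot x=Ax+Bw+Ea,\qquad z=Cx+Ja,\qquad y=Hx+Dw+Fa .
\]
In each step the letters refer to the current model.
\begin{enumerate}
\item[0.] Skip this step if $\mu<\infty$. If $\mu=\infty$ and the performance output is exposed, the reduction \emph{fails}. Otherwise replace $E$ and $F$ by zero and $J$ by $[\Gamma_{\rm y},CV]$, where the columns of $V$ span $\mathcal V$.
\item[1.] While $J$ has a nontrivial kernel, choose input coordinates in which its last column is zero. If the last column of $F$ is nonzero, the reduction \emph{fails}. Otherwise, if the last column of $E$ is zero, delete the last input. If it is nonzero, choose state coordinates in which it is the last unit vector, delete the last input and the last state equation, and regard the last state as a new input.
\item[2.] Let $J_0$ have orthonormal columns spanning the range of $J$, and take $\omega=J_0^\T z$ as the new input.
\item[3.] Factor out the subspace that is unobservable from the joint output $(z,y)$.
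\end{enumerate}
Step~1 terminates, because each pass lowers the total number of states and inputs. Unless the reduction fails, the result is a model
\begin{equation}\label{red}
\dot\xi=A_0\xi+B_0w+E_0\omega,\qquad z=C_0\xi+J_0\omega,\qquad y=H_0\xi+Dw+F_0\omega
\end{equation}
with $J_0^\T J_0=I$ and $J_0^\T C_0=0$. If $\mu=\infty$, then $E_0=0$ and $F_0=0$.

Every initially zero solution of the plant model gives a solution of \eqref{red} with the same $w,z,y$. In Step~0, one subtracts from $x$ its response to $Ea$, which lies in $\mathcal V$, and counts the effect of that response on $z$ as a sensor perturbation. The other steps are static substitutions and deletions of equations. Hence the statement remains true if the right-hand sides of all state equations are multiplied by a common scalar function of time.

Let $X_+$ be the spectral subspace of $A_0$ for the closed right half-plane.

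\begin{definition}
\emph{Condition} (D) holds if the reduction does not fail and $(C_0,A_0)$ is detectable. In the sampling case we require in addition that there is no nonzero $\xi_0\in X_+$ for which $s\mapsto C_0e^{A_0s}\xi_0$ has a zero in every closed subinterval of $[0,\infty)$ of length $\hy$.
\end{definition}

The next two lemmas lead from the reduced model back to the loop.

\begin{lemma}[Realization]\label{lem:real}
Let $\xi,w,\omega,f$ be smooth and initially zero, and let them satisfy \eqref{red} with $f$ added to the state equation. Let $\ty$ be admissible and $0<\varepsilon<1$. Then there are an admissible $\tilde\tau_{\rm y}$ with $|\tilde\tau_{\rm y}-\ty|\le\varepsilon\hy$ and initially zero $x,a$ such that, with the original matrices and $\phi(t)=t-\tilde\tau_{\rm y}(t)$,
\[
\dot x=Ax+Bw+Ea+\Lambda f,\qquad y=Hx+Dw+Fa,\qquad \|Cx\circ\phi+Ja-z\circ\phi\|\le\varepsilon .
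\]
The matrix $\Lambda$ depends only on the reduction. If $\mu<\infty$, one can take $\tilde\tau_{\rm y}=\ty$. The same holds for the intermediate models of Step~1.
\end{lemma}

\begin{proof}
Undo Steps 3, 2 and 1 in this order. The unobservable state is found by solving its differential equation. An input deleted together with a state equation is computed from that equation, and any other deleted input is set to zero. All signals remain smooth and initially zero. If $\mu<\infty$, it remains to replace $a_{\rm y}$ by $a_{\rm y}\circ\phi$.

If $\mu=\infty$, we have obtained $z=Cx+\Gamma_{\rm y}a_{\rm y}+Cb$ with $b$ smooth and $\mathcal V$-valued. Take $t_0<t_1<\dots\to\infty$ with $b=0$ on $(-\infty,t_0]$. Let $\chi=1$ before $t_0$ and $\chi=2^{-i-1}$ on $[t_i,t_{i+1})$, and put $\tilde\tau_{\rm y}=(1-\varepsilon)\ty+\varepsilon\hy\chi$. Then $\phi$ is increasing and jumps upwards at each $t_i$. The intervals $\phi((-\infty,t_0))$ and $\phi([t_i,t_{i+1}))$ are therefore separated by gaps.

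Let $x^\circ=0$ on the first of these intervals. On each of the others, let $x^\circ$ solve $\dot x^\circ=Ax^\circ$ and agree with $b$ at the left end. Fill the gaps by steering $\dot x^\circ=Ax^\circ+Ea$ within $\mathcal V$. By uniform continuity on compact sets, the $t_i$ can be chosen so dense that $\|C(x^\circ-b)\circ\phi\|\le\varepsilon/2$.

Now keep $x^\circ$ fixed and replace each jump of $\chi$ by a linear ramp. This makes $\tilde\tau_{\rm y}$ admissible. Since $x^\circ-b$ is locally bounded, the ramps can be taken so short that the last norm is at most $\varepsilon$. Finally, replace $x$ by $x+x^\circ$ and $a_{\rm y}$ by $a_{\rm y}\circ\phi$. The output $y$ is unchanged, because it is not exposed.
\end{proof}

Put $\|f\|_*^2=\sum_{k\in\mathbb Z}\bigl(\int_k^{k+1}|f|\bigr)^2$, so that $\|f\|_*\le\|f\|$.

\begin{lemma}[Correction]\label{lem:corr}
Fix a delay pair for which the loop is uniformly exponentially stable and has gain at most $g<\infty$. Let initially zero signals satisfy \eqref{loop} with a defect $f$ added to the state equations and a defect $e$ added to the equations for $w$ and $\yr$. If $f,e,\yr\in L_2$, then
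\[
\|\yp\|\le\sqrt g\,\|\yr\|+c(1+\sqrt g)(\|f\|_*+\|e\|),
\]
where $c$ depends only on the matrices, on $h$ and on the stability constants.
\end{lemma}

\begin{proof}
Consider the initially zero solution with $a=0$ and the same defects. By variation of constants, the maxima of its state on the intervals $[k,k+1]$ are bounded by the convolution of a geometrically decaying sequence with the sequence $\int_k^{k+1}(|f|+|e|)$. By Young's inequality, its outputs have norm at most $c(\|f\|_*+\|e\|)$. Subtracting this solution from the given signals leaves a trajectory, to which the gain bound applies.
\end{proof}

\subsection{A common clock for the plant and the controller}

At controller time $t$, the received measurement refers to plant time $s=t-\ty(t)$. We use the midpoint $\sigma=(s+t)/2$ as the new time, and denote $d/d\sigma$ by a prime. Since $d\sigma/dt\ge1/2$, both $t$ and $s$ are Lipschitz functions of $\sigma$, and
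\begin{equation}\label{clock}
t'=1+p,\qquad s'=1-p,\qquad p=\frac{\dot\tau_{\rm y}}{2-\dot\tau_{\rm y}}\in[p_2,p_1],\qquad
p_1=\frac{\dy}{2-\dy},\quad p_2=-\frac{\mu}{2+\mu}.
\end{equation}
For $\mu=\infty$ we set $p_2=-1$. The delay $\tau=t-s$ satisfies $\tau'=2p$. Conversely, every Lipschitz function $\tau:\R\to[0,\hy]$ with $\tau'/2\in[p_2,p_1]$ and $\operatorname{ess\,sup}|\tau'|<2$ comes from an admissible delay.

Write $p=\theta_1p_1+\theta_2p_2$ with $\theta_j(\sigma)\ge0$ and $\theta_1+\theta_2=1$, taking $\theta_1=1$ if $p_1=p_2$. Define $\kappa(\sigma)$ by $t(\kappa(\sigma))=s(\sigma)-\tu(s(\sigma))$. Then
\begin{equation}\label{kappa}
\kappa\ \text{is continuous and nondecreasing},\qquad \sigma-h\le\kappa(\sigma)\le\sigma .
\end{equation}

Evaluate the plant signals at $s(\sigma)$, and evaluate $\hat x$, $\yr$ and $a_{\rm y}$ at $t(\sigma)$. Put $\zeta=(\xi,\hat x)$ and $\eta=(\zeta,w,\omega)$, and define the following linear functions of $\eta$:
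\begin{equation}\label{forms}
y=H_0\xi+Dw+F_0\omega,\qquad r=C_0\xi+J_0\omega-C\hat x,\qquad
\cA(p)\eta=\begin{bmatrix}(1-p)(A_0\xi+B_0w+E_0\omega)\\(1+p)(A_L\hat x+Kr)\end{bmatrix}.
\end{equation}
By the chain rule and the reduction, every trajectory gives signals with
\begin{equation}\label{warped}
\zeta'=\cA(p)\eta,\quad w=L\hat x\circ\kappa,\quad
\|\yp\|^2=\int(1-p)|y|^2d\sigma,\quad \|\yr\|^2=\int(1+p)|r|^2d\sigma .
\end{equation}

These expressions are affine in $p$. The rate of the delay can switch rapidly between its extreme values, and the perturbation can switch with it. We therefore give each extreme rate its own input. For $j=1,2$, let $\cA_j=\cA(p_j)$, $\mathcal P_j\eta=\sqrt{1-p_j}\,y$ and $\mathcal R_j\eta=\sqrt{1+p_j}\,r$.

\begin{definition}
A \emph{relaxed signal} for an admissible delay pair is an initially zero triple $(\zeta,\omega_1,\omega_2)$, with $\zeta$ locally absolutely continuous and $\sqrt{\theta_j}\,\omega_j$ locally square integrable. We require $\omega_2=0$ if $\mu=\infty$. With $w=L\hat x\circ\kappa$, $\eta_j=(\zeta,w,\omega_j)$ and the defect $f=\zeta'-\sum_j\theta_j\cA_j\eta_j$, its energies are
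\[
\sP=\sum_j\int\theta_j|\mathcal P_j\eta_j|^2,\qquad
\sR=\sum_j\int\theta_j|\mathcal R_j\eta_j|^2,\qquad
\sX=\sum_j\int\theta_j|\eta_j|^2,\qquad \sF=\|f\|^2 .
\]
\end{definition}

A trajectory gives a relaxed signal with $\sF=0$, $\sP=\|\yp\|^2$ and $\sR=\|\yr\|^2$. For $\mu<\infty$, take $\omega_1=\omega_2=\omega$. For $\mu=\infty$, take $\omega_1=\omega$ and note that $\cA_2$, $\mathcal P_2$ and $\mathcal R_2$ do not act on $\omega$.

\begin{lemma}[A priori estimate]\label{lem:apriori}
Under {\rm(D)}, every relaxed signal satisfies $\sX\le c(\sR+\sF)$.
\end{lemma}

\begin{proof}
We first show that there are $T$ and $c$ such that, for all admissible delays, all $\sigma_0$ and all $\xi_0\in X_+$,
\begin{equation}\label{obs}
|\xi_0|^2\le c\int_{\sigma_0}^{\sigma_0+T}(1+p)\,\bigl|C_0e^{A_0(s(\sigma)-s(\sigma_0))}\xi_0\bigr|^2d\sigma .
\end{equation}
Otherwise, after shifting to $\sigma_0=0$, there are delays and unit vectors for which the integral over $[0,k]$ is at most $1/k$. Along a subsequence the vectors converge, the clocks converge locally uniformly and the functions $p$ converge weak-$*$. The limits satisfy $t'=1+p$, $s'=1-p$, $p\in[p_2,p_1]$ and $0\le t-s\le\hy$. Moreover, $(1+p)\,\Phi(s(\sigma)-s(0))=0$ for almost all $\sigma\ge0$, where $\Phi(s)=C_0e^{A_0s}\xi_0$ and $\xi_0\in X_+$ is a unit vector. Both clocks tend to infinity.

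If $\mu<\infty$, then $1+p>0$, so $\Phi\equiv0$. If $\dy<1$, then $s$ is bi-Lipschitz and the set $\{1+p>0\}$ has positive measure. The analytic function $\Phi$ then vanishes on a set of positive measure, and again $\Phi\equiv0$. Both conclusions contradict detectability. In the sampling case, (D) and continuity give an interval in $[0,\infty)$, longer than $\hy$, on which $\Phi$ has no zero. While $s(\sigma)-s(0)$ crosses this interval, $t$ is constant, which contradicts $0\le t-s\le\hy$. This proves \eqref{obs}.

Let $\Delta^2=\sR+\sF<\infty$. The transition matrix of $\hat x'=(1+p)A_L\hat x$ is $e^{A_L(t(\sigma)-t(\sigma_0))}$. It decays exponentially, uniformly in the delay, because $|t(\sigma)-\sigma|\le\hy/2$. Hence $\|\hat x\|+\|\hat x'\|\le c\Delta$. By \eqref{kappa}, $\|w-L\hat x\|\le h\|L\|\|\hat x'\|\le c\Delta$. The identity $|r+C\hat x|^2=|C_0\xi|^2+|\omega|^2$ now gives
\[
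\int(1+p)|C_0\xi|^2+\sum_j\int\theta_j|\omega_j|^2\le c\Delta^2 ,
\]
where we used that $1+p_j>0$ unless $\omega_j$ is required to vanish. Thus $\xi'=(1-p)A_0\xi+b$ with $\|b\|\le c\Delta$.

Split $\xi=\xi_-+\xi_+$ according to the spectrum of $A_0$. The argument used for $\hat x$ gives $\|\xi_-\|\le c\Delta$. Variation of constants and \eqref{obs} give
\[
|\xi_+(\sigma_0)|^2\le c\int_{\sigma_0}^{\sigma_0+T}\bigl((1+p)|C_0\xi|^2+|\xi_-|^2+|b|^2\bigr)d\sigma .
\]
Integration over $\sigma_0$ completes the proof.
\end{proof}

The next lemma shows that the relaxation loses nothing.

\begin{lemma}[Exactness of the relaxation]\label{lem:relax}
Assume {\rm(S)}, that the reduction does not fail, and that $g=\OOG<\infty$. Then every bounded, compactly supported relaxed signal with Lipschitz $\zeta$ satisfies
\begin{equation}\label{relax}
\sqrt\sP\le\sqrt{g\sR}+c\sqrt\sF .
\end{equation}
\end{lemma}

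\begin{proof}
Suppose first that $\operatorname{ess\,sup}|p|<1$ and that there is a single input $\omega$, so that $\zeta'=\cA(p)\eta+f$ and $\sP,\sR$ are the integrals in \eqref{warped}. Both clocks are bi-Lipschitz. Express $\xi,w,\omega$ in plant time and $\hat x,r$ in controller time. This gives the loop built on \eqref{red}, with a defect $\tilde f$ in the state equations. The change of clock preserves the $L_1$ norm of each defect over corresponding intervals, and it moves points by at most $\hy$. Hence $\|\tilde f\|_*\le c\|f\|$, with $c$ independent of $\operatorname{ess\,sup}|p|$.

Mollify the plant signals, including their defect, and apply Lemma~\ref{lem:real}. Keep $\hat x$ and $r$ unchanged. The result satisfies \eqref{loop} up to defects. Let first $\varepsilon$ and then the width of the mollifier tend to zero. The defects in $w$ and $\yr$ tend to zero in $L_2$, since the mollified $z$ is continuous with compact support and $t\mapsto t-\ty(t)$ is bi-Lipschitz. The mollified $y$ and $\tilde f$ converge in $L_2$. Lemma~\ref{lem:corr} therefore gives \eqref{relax}.

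In the general case, let $\theta_1^k$ be, on each interval $[i/k,(i+1)/k)$, the indicator of an initial subinterval with the same integral as $\theta_1$. Put $\theta_2^k=1-\theta_1^k$. Then $\theta_j^k\to\theta_j$ weak-$*$. Let $\tilde\tau^k$ have derivative $2\sum_j\theta_j^kp_j$ and agree with $\tau$ at the points $i/k$, so that $|\tilde\tau^k-\tau|\le4/k$. The function
\[
\tau^k=\frac{\hy}{\hy+8/k}\,(\tilde\tau^k+4/k)
\]
defines an admissible measurement delay with $\operatorname{ess\,sup}|p|<1$, because $p_2\le0\le p_1$. Keep $\tu$ unchanged. The corresponding functions $\kappa^k$ converge to $\kappa$ locally uniformly, since $\tu$ is continuous and $t(\cdot)$ is strictly increasing.

Take a smooth compactly supported $\chi$ that equals one on the supports of the $\eta_j$, and set
\[
\omega^k=\sum_j\theta^k_j\omega_j,\qquad
\zeta^k(\sigma)=\zeta(\sigma)+\chi(\sigma)\int_{-\infty}^\sigma\sum_j(\theta_j^k-\theta_j)\cA_j\eta_j .
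\]
The integral tends to zero uniformly. Hence $\eta^k-\sum_j\theta_j^k\eta_j\to0$ and $(\zeta^k)'-\sum_j\theta_j^k\cA_j\eta_j\to f$ uniformly, with a common compact support. Since the $\theta_j^k$ are indicators of complementary sets, the energies $\sP,\sR,\sF$ of the new signals converge to those of the given one. The first case now yields \eqref{relax}.
\end{proof}

\subsection{Finiteness of the gain}

\begin{theorem}\label{thm:finite}
Consider the loop \eqref{loop} with the delay class \eqref{class}.
\begin{enumerate}
\item[(i)] Condition {\rm(D)} implies $\OOG<\infty$. Outside the sampling case, the converse also holds.
\item[(ii)] If $\mu<\infty$, then $\OOG$ is finite if and only if the gain of the delay-free loop is finite. In that case
\begin{equation}\label{hf}
\OOG\ge(1+\mu)\|F_0\|^2 .
\end{equation}
\item[(iii)] If the performance output is exposed, then $\OOG=\infty$ for $\mu=\infty$, and $\OOG\ge c\mu$ for all large finite $\mu$, with $c$ independent of $\mu$.
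\end{enumerate}
\end{theorem}

\begin{proof}
Under (D), Lemma~\ref{lem:apriori} gives $\|\yp\|^2\le c\sX\le c\|\yr\|^2$ for every trajectory. The remaining claims are lower bounds. Decreasing $\hu$ and $\hy$ cannot increase the gain, so we may assume (S).

\emph{Proof of (iii).} For a suitable constant input with $a_{\rm y}=0$, the open-loop step response of $y$ is a nonzero analytic function. Apply this input on $[0,\hy/2]$, and then steer $x$ back to zero on $[\hy/2,\hy]$. This gives a plant solution with $w=0$ and $\|y\|>0$, supported in $[0,\hy]$.

For a finite $\mu'\in(0,\mu]$, let $\ty$ equal $\hy$ until $t=\hy$ and then fall to zero with slope $-\mu'$. Take $\hat x=0$ and $\yr=0$. The only defect is in the equation for $\yr$, and its norm is $\|Cx\|/\sqrt{1+\mu'}$. If the gain is finite, Lemma~\ref{lem:corr} gives
\[
\sqrt{1+\mu'}\,\|y\|\le c\bigl(1+\sqrt{\OOG}\bigr)\|Cx\| ,
\]
with $c$ independent of $\mu$ and $\mu'$. This proves (iii), and it covers failure in Step~0.

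\emph{Failure in Step 1.} This can occur only for $\mu<\infty$. The current model has an input direction $a_0$ with $Ja_0=0$ and $Fa_0\ne0$. Let $\varphi_k(s)=k^{-1}\varphi(s)\sin ks$, where $\varphi\ne0$ is smooth with compact support. In the current model take $x=Ea_0\varphi_k$, $a=a_0\dot\varphi_k$ and $w=0$. The state defect and $z$ tend to zero in $L_2$, whereas $\|y\|\to|Fa_0|\,\|\varphi\|/\sqrt2>0$. Apply Lemmas~\ref{lem:real} and~\ref{lem:corr} with zero delays, $\hat x=0$ and $\yr=0$. It follows that the delay-free gain is infinite.

\emph{Lack of detectability.} Let $A_0\xi_0=\lambda\xi_0$, $C_0\xi_0=0$, $\xi_0\ne0$ and $\operatorname{Re}\lambda\ge0$, with $\xi_0$ real if $\lambda$ is real. By Step~3, $H_0\xi_0\ne0$. Take $\xi(s)=\chi(s)\operatorname{Re}(e^{\lambda s}\xi_0)$, $w=0$ and $\omega=0$, where $\chi$ is smooth, zero for $s\le0$ and one for $s\ge1$. The defect has compact support, $z=0$ and $y\notin L_2$. Lemma~\ref{lem:real} with $\ty=0$, followed by Lemma~\ref{lem:corr} with $\hat x=0$ and $\yr=0$, shows that the gain is infinite. For $\mu<\infty$, only zero delays are used.

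This proves (i) and the equivalence in (ii). To obtain \eqref{hf}, take a delay with $p=p_2$ on an interval that contains the support of $\varphi$. Apply Lemma~\ref{lem:relax} to $\omega_1=\omega_2=\omega_0\varphi_k'$ and $\zeta=\cA_2(0,0,\omega_0)\varphi_k$. Since $\zeta$, $w$ and $f$ tend to zero, we obtain $(1-p_2)|F_0\omega_0|^2\le\OOG\,(1+p_2)|\omega_0|^2$. Finally, $(1-p_2)/(1+p_2)=1+\mu$.
\end{proof}

\subsection{Necessary and sufficient LMI conditions}

We now discretize the relaxed signals. Let $\beta$ be an upper bound for $h+2$, $\|L\|$ and all the norms $\|\cA_j\|$, $\|\mathcal P_j\|$, $\|\mathcal R_j\|$. For an integer $N\ge60\beta^6$, put $\delta=N^{-2}$, $n=N^3$ and $I_k=[k\delta,(k+1)\delta)$. To an admissible delay pair we attach the numbers
\[
\theta_{kj}=\frac1\delta\int_{I_k}\theta_j,\qquad
\rho_{kj}=\frac{\lceil N\sqrt{\theta_{kj}}\,\rceil}{N},\qquad
m_k=\Bigl\lfloor\frac{\kappa(k\delta)}{\delta}\Bigr\rfloor ,
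\]
and we call $(\rho_{k1},\rho_{k2},m_k)_{0\le k<2n}$ its \emph{pattern}. Since $0\le k-m_k\le\beta N^2$, there are finitely many patterns.

Fix a pattern. Let the vector $\mathbf v$ consist of entries $\zeta_k=(\xi_k,\hat x_k)$ and $\omega_{kj}$ for $0<k<n$, with $\omega_{k2}=0$ if $\mu=\infty$. Extend these entries by zero to all other $k$, and set
\begin{equation}\label{disc}
v_k=(\zeta_k,L\hat x_{m_k}),\qquad \eta_{kj}=\rho_{kj}(v_k,\omega_{kj}),\qquad
f_k=\frac{\zeta_{k+1}-\zeta_k}{\delta}-\sum_j\rho_{kj}\cA_j\eta_{kj}.
\end{equation}
These vectors are linear in $\mathbf v$, and they vanish unless $0\le k<2n$. For $\gamma>0$, let
\[
\mathcal Q_j=\gamma\mathcal P_j^\T\mathcal P_j-\mathcal R_j^\T\mathcal R_j+\epsilon_NI,\qquad
\epsilon_N=\frac{60\beta^8(1+\gamma)}{N},
\]
and define the symmetric matrix $\Xi$ of the pattern by
\[
\mathbf v^\T\Xi\,\mathbf v=\delta\sum_{k}\Bigl(\sum_j\eta_{kj}^\T\mathcal Q_j\eta_{kj}-N|f_k|^2\Bigr).
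\]
The conditions of level $N$ are the following LMIs in the single variable $\gamma$:
\begin{equation}\label{LMI}
\begin{aligned}
&\Xi\le0&&\text{for every pattern},\\
&\gamma(1-p_j)F_0^\T F_0\le(1+p_j-\epsilon_N)I&&\text{for each $j$ with $p_j>-1$}.
\end{aligned}
\end{equation}
Let $g_N$ be the infimum of $1/\gamma$ over their positive solutions, with $g_N=\infty$ if there are none.

\begin{theorem}\label{thm:main}
Assume {\rm(D)}.
\begin{enumerate}
\item[(i)] If \eqref{LMI} holds, then $\OOG<1/\gamma$.
\item[(ii)] If {\rm(S)} also holds, then every $\gamma>0$ with $\OOG<1/\gamma$ satisfies \eqref{LMI} for all large $N$. Moreover, for all large $N$,
\[
\OOG\le g_N\le\OOG+c/N .
\]
\end{enumerate}
Consequently, under {\rm(S)} and outside the sampling case, $\OOG<1/\gamma$ if and only if {\rm(D)} holds and \eqref{LMI} holds for some $N$.
\end{theorem}

\begin{proof}
For sequences we use the norm $\|\eta\|^2=\delta\sum|\eta_{kj}|^2$, summed over all indices present.

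\emph{A sampling estimate.} Given $\zeta$ with $\zeta'\in L_2$, let $v=(\zeta,L\hat x\circ\kappa)$. Put $\zeta_k=\zeta(k\delta)$, and let $\bar v=v_k$ on $I_k$. We claim that
\begin{equation}\label{samp}
\|v-\bar v\|\le2\beta^2\|\zeta'\|/N .
\end{equation}
The first component contributes at most $\delta\|\zeta'\|$. For $\sigma\in I_k$, \eqref{kappa} gives
\[
|\hat x(\kappa(\sigma))-\hat x(\kappa(k\delta))|^2\le(h+\delta)\int_{\kappa(I_k)}|\hat x'|^2,\qquad
|\hat x(\kappa(k\delta))-\hat x_{m_k}|^2\le\delta\int_{I_{m_k}}|\hat x'|^2 .
\]
The intervals $\kappa(I_k)$ do not overlap, and each value of $m_k$ occurs at most $h/\delta+2$ times. The second component therefore contributes at most $2\|L\|\sqrt{\beta\delta}\,\|\zeta'\|$. Since $\beta\ge2$, this proves \eqref{samp}.

\emph{Proof of (i).} Take a trajectory with $\yr\in L_2$. By Lemma~\ref{lem:apriori}, $\sX<\infty$, and we may normalize $\sX=1$. Then $\|\zeta'\|\le\beta$. Let $q=(1+\gamma)\beta^2$. We have $\|\mathcal Q_j\|\le2q$, so replacing the argument $\eta$ of the associated quadratic form by $\tilde\eta$ changes its value by at most $2q\|\eta-\tilde\eta\|(\|\eta\|+\|\tilde\eta\|)$. We start from
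\[
\sum_j\int\theta_j\eta_j^\T\mathcal Q_j\eta_j=\gamma\sP-\sR+\epsilon_N
\]
and change the argument four times.

(a) Replace $v$ by $\bar v$. By \eqref{samp}, the argument moves by at most $2\beta^3/N\le1$. Its norm and $\|\bar v\|$ are now at most $2$, and the form changes by at most $12q\beta^3/N$.

(b) On each $I_k$, replace $\omega_j$ by its $\theta_j$-weighted mean $\bar\omega_{kj}$, with the convention $0/0=0$. The discarded part has weighted mean zero, so it produces no cross terms. By the second line of \eqref{LMI}, its own contribution is nonpositive. Thus the form does not decrease and the norm does not increase. The form now equals $\delta\sum\bar\eta_{kj}^\T\mathcal Q_j\bar\eta_{kj}$, where $\bar\eta_{kj}=\sqrt{\theta_{kj}}\,(v_k,\bar\omega_{kj})$. The sequence
\begin{equation}\label{fbar}
\bar f_k=\frac{\zeta_{k+1}-\zeta_k}{\delta}-\sum_j\sqrt{\theta_{kj}}\,\cA_j\bar\eta_{kj}
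\end{equation}
consists of the cell averages of $\sum_j\theta_j\cA_j(v-\bar v,0)$. Hence $\|\bar f\|\le2\beta^4/N$.

(c) Put $\omega_{kj}=\sqrt{\theta_{kj}}\,\bar\omega_{kj}/\rho_{kj}$, and define $\eta_{kj}$ and $f_k$ by \eqref{disc} for all $k\in\mathbb Z$. Then $\|\eta-\bar\eta\|\le\sqrt2\,\|\bar v\|/N\le3/N$ and $\|\eta\|\le3$. The form changes by at most $30q/N$, and
\[
\|f\|\le\|\bar f\|+\sqrt2\,\beta\,(3/N+2/N)\le3\beta^4/N .
\]

(d) Let $\psi_k=\sqrt{2/n}\,\sin(\pi k/n)$ for $0<k<n$, and $\psi_k=0$ otherwise. Then $\sum_k\psi_k^2=1$ and $\sum_k(\psi_{k+1}-\psi_k)^2=4\sin^2(\pi/2n)$. Hence $\sum_k(\psi_{k+i}-\psi_k)^2\le(\pi i/n)^2$ for every $i$. For each $l\in\mathbb Z$, apply \eqref{disc} to the sequences $\psi_{k-l}\zeta_k$ and $\psi_{k-l}\omega_{kj}$. The result is
\begin{align*}
\eta^l_{kj}&=\psi_{k-l}\eta_{kj}+e^l_{kj},\qquad e^l_{kj}=(\psi_{m_k-l}-\psi_{k-l})\,(0,\rho_{kj}L\hat x_{m_k},0),\\
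f^l_k&=\psi_{k-l}f_k+\delta^{-1}(\psi_{k+1-l}-\psi_{k-l})\zeta_{k+1}-\sum_j\rho_{kj}\cA_je^l_{kj}.
\end{align*}
Summing also over $l$, we have $\|(e^l)\|\le3\pi\beta/N\le10\beta/N\le1$. The summed form therefore differs from the previous one by at most $140q\beta/N$, and
\[
\|(f^l)\|\le(3\beta^4+2\pi+10\sqrt2\,\beta^2)/N\le7\beta^4/N .
\]

Shifted delays are admissible, so the first line of \eqref{LMI} applies to every $l$. Summing over $l$ and collecting the errors gives
\[
\gamma\sP-\sR+\epsilon_N\le\frac{q(12\beta^3+30+140\beta)+49\beta^8}{N}\le\frac{56\beta^8(1+\gamma)}{N}.
\]
Thus $\gamma\sP-\sR\le-4\beta^8/N$. Since $\sP\le\beta^2$, we obtain $(\gamma+4\beta^6/N)\sP\le\sR$, which proves (i).

\emph{Proof of (ii).} By Theorem~\ref{thm:finite}, $g=\OOG$ is finite. Fix a pattern, an admissible delay pair that generates it, and a vector $\mathbf v$. Let $\sP_d,\sR_d,\sX_d,\sF_d$ be the squared norms of the sequences $\mathcal P_j\eta_{kj}$, $\mathcal R_j\eta_{kj}$, $\eta_{kj}$ and $f_k$. Put $\Delta=\sqrt{\sF_d}+\sqrt{\sX_d}/N$.

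On $I_k$, let $\bar v=v_k$ and $\omega_j=\bar\omega_{kj}=\rho_{kj}\omega_{kj}/\sqrt{\theta_{kj}}$. This is well defined with $0/0=0$, because $\theta_{kj}=0$ implies $\rho_{kj}=0$. Define $\bar\eta_{kj}$ as in (b) and $\bar f_k$ by \eqref{fbar}. Since $\rho_{k1}^2+\rho_{k2}^2\ge1$, we have $\|\bar v\|^2\le\sX_d$. As in (c), it follows that $\|\eta-\bar\eta\|+\|\bar f\|\le c\Delta$.

Let $\zeta$ vanish for $\sigma\le0$ and satisfy
\[
\zeta'=\sum_j\theta_j\cA_j(\bar v,\omega_j)+\bar f_k\qquad\text{on }I_k .
\]
Then $\zeta(k\delta)=\zeta_k$ for all $k$, the function $\zeta$ is Lipschitz with compact support, and $\|\zeta'\|\le c(\sqrt{\sX_d}+\sqrt{\sF_d})$. By \eqref{samp}, $\|v-\bar v\|\le c\Delta$. Therefore the relaxed signal $(\zeta,\omega_1,\omega_2)$ has $\sqrt\sF\le c\Delta$, and each of $\sqrt\sP,\sqrt\sR,\sqrt\sX$ is within $c\Delta$ of its discrete counterpart. Lemmas~\ref{lem:apriori} and~\ref{lem:relax} give
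\[
\sqrt{\sX_d}\le c(\sqrt{\sR_d}+\Delta),\qquad \sqrt{\sP_d}\le\sqrt{g\sR_d}+c\Delta .
\]
For large $N$, the first inequality yields $\sX_d\le c(\sR_d+\sF_d)$. The second then becomes $\sqrt{\sP_d}\le(\sqrt g+c/N)\sqrt{\sR_d}+c\sqrt{\sF_d}$. By the Cauchy--Schwarz inequality, $\sP_d\le(g+c/N)(\sR_d+N\sF_d)$. Hence
\[
\mathbf v^\T\Xi\,\mathbf v=\gamma\sP_d+\epsilon_N\sX_d-(\sR_d+N\sF_d)\le0
\]
whenever
\begin{equation}\label{suff}
\gamma g+c(1+\gamma)/N\le1 .
\end{equation}
Here $c$ is independent of $\gamma$, of the pattern and of $\mathbf v$. After increasing $c$, condition \eqref{suff} also implies the second line of \eqref{LMI}. This follows from \eqref{hf} if $\mu<\infty$, and from $F_0=0$ if $\mu=\infty$.

For $N>c$, condition \eqref{suff} reads $1/\gamma\ge(g+c/N)/(1-c/N)$, which proves (ii). The last assertion follows by combining (i) and (ii) with Theorem~\ref{thm:finite}.
\end{proof}

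\begin{remark}
Under (S) and outside the sampling case, if the LMIs of \cite[Theorem~1]{ST} are feasible for some $\gamma$, then \eqref{LMI} holds for every smaller positive value of $\gamma$ and all large $N$. The same is true of any other sufficient condition for $\OOG\le1/\gamma$.
\end{remark}

\begin{remark}
A pattern depends only on finitely many grid values of $t$, $s$ and $s-\tu(s)$, and piecewise linear interpolation of these values preserves admissibility. The patterns can therefore be listed by solving finitely many systems of linear inequalities. Our bound on their number is $\exp(O(N^3\log N))$, and the constants have not been optimized. Theorem~\ref{thm:main} is an exact characterization, but it is not an efficient algorithm.
\end{remark}

\section{Special cases}

\subsection{Bounded rates and small delays}

The common clock also yields LMIs of fixed size. Let $P_0,P_1$ be symmetric, with no sign constraint, and let $M\ge0$. Write $|v|_M^2=v^\T Mv$. With $y$ and $r$ as in \eqref{forms}, define the symmetric matrix $\Psi(p,\tau)$ by
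\begin{equation}\label{Psi}
\begin{aligned}
\eta^\T\Psi(p,\tau)\eta={}&2\zeta^\T(P_0+\tau P_1)\cA(p)\eta+2p\,\zeta^\T P_1\zeta
+(1-p)\bigl(\gamma|y|^2-|w-L\hat x|_M^2\bigr)\\
&-(1+p)\bigl(|r|^2-h^2|L(A_L\hat x+Kr)|_M^2\bigr).
\end{aligned}
\end{equation}
Let $\hat g$ be the infimum of $1/\gamma$ over all $\gamma>0$, $P_0$, $P_1$ and $M\ge0$ such that
\begin{equation}\label{four}
\Psi(p_j,0)\le0,\qquad \Psi(p_j,\hy)\le0,\qquad j=1,2 .
\end{equation}

We use the strict Kalman--Yakubovich--Popov (KYP) lemma in the following form, which needs no controllability assumption \cite{BV}. Let $\mathbf A,\mathbf B$ be real, and let $Q(\zeta,\omega)$ be a Hermitian form with real coefficients such that $Q(0,\cdot)$ is negative definite. Suppose that $Q(\zeta,\omega)<0$ for every nonzero complex pair satisfying $i\nu\zeta=\mathbf A\zeta+\mathbf B\omega$ with some $\nu\in\R$. Then $2\zeta^\T P(\mathbf A\zeta+\mathbf B\omega)+Q(\zeta,\omega)$ is negative definite for some real symmetric $P$.

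\begin{theorem}\label{thm:small}
Assume {\rm(D)}.
\begin{enumerate}
\item[(i)] $\OOG\le\hat g$.
\item[(ii)] If $\mu<\infty$, then \eqref{four} is feasible for all $\hu,\hy,\du,\dy$, and $\hat g\le c(1+\mu+h^2)$ with $c$ depending only on the system matrices.
\item[(iii)] For fixed $\mu\in[0,\infty]$ and $\du,\dy\in[0,1]$, we have $\hat g-\OOG\to0$ as $\hu,\hy\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The matrix $\Psi$ is affine in each of $p$ and $\tau$, so $\Psi(p(\sigma),\tau(\sigma))\le0$. Take a trajectory with $\yr\in L_2$. By Lemma~\ref{lem:apriori}, $\zeta,\zeta'\in L_2$, so $\zeta(\sigma)\to0$. The first two terms of \eqref{Psi} form the derivative of $\zeta^\T(P_0+\tau P_1)\zeta$, and they integrate to zero.

The difference $w-L\hat x$ equals $u(s-\tu(s))-u(t)$, and both arguments lie in $[s-\hu,s+\hy]$. Hence
\[
\int(1-p)|w-L\hat x|_M^2\,d\sigma\le\int_\R h\int_{s-\hu}^{s+\hy}|\dot u(\vartheta)|_M^2\,d\vartheta\,ds
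=h^2\int(1+p)|L(A_L\hat x+Kr)|_M^2\,d\sigma .
\]
Integrating \eqref{Psi} now gives $\gamma\|\yp\|^2\le\|\yr\|^2$.

(ii) In this part the constants depend only on the matrices. Choose $K_0$ such that $A_0-K_0C_0$ is Hurwitz, and let $Y$ be a large multiple of a Lyapunov matrix for it. Then
\begin{align*}
2\xi^\T Y(A_0\xi+B_0w+E_0\omega)+|y|^2&\le c(|C_0\xi|^2+|\omega|^2+|w|^2)\\
&\le c_1(|r|^2+|\hat x|^2+|w-L\hat x|^2).
\end{align*}
Choose $Z$ with $2\hat x^\T Z(A_L\hat x+Kr)\le-|\hat x|^2+c_2|r|^2$. Set $P_0=\gamma\operatorname{diag}(Y,\lambda Z)$, $P_1=0$ and $M=\gamma c_1I$, with $\lambda>0$. Since $1-p_j\le(1+\mu)(1+p_j)$,
\[
\frac{\eta^\T\Psi(p_j,\tau)\eta}{1+p_j}\le\gamma c_3(1+\mu+h^2)(|r|^2+|\hat x|^2)-\gamma\lambda|\hat x|^2+(\gamma\lambda c_2-1)|r|^2 .
\]
The right-hand side vanishes for $\lambda=c_3(1+\mu+h^2)$ and $1/\gamma=(1+c_2)\lambda$.

(iii) Condition (D) persists when $\hy$ decreases. As $\hu,\hy\to0$, the gain decreases to a limit $g_+$. By (i), it suffices to show that every $\gamma$ with $\gamma g_+<1$ is feasible in \eqref{four} for small $h$.

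Fix delay bounds so small that (S) holds and $\gamma\,\OOG<1$. By Lemmas~\ref{lem:apriori} and~\ref{lem:relax}, there is an $\varepsilon>0$ such that
\begin{equation}\label{coerc}
\gamma\sP-\sR+\varepsilon\sX\le\varepsilon^{-1}\sF
\end{equation}
for all signals covered by Lemma~\ref{lem:relax}. Apply this to the zero delays. Then $w=L\hat x$, and the $\theta_j$ are constants with $\sum_j\theta_jp_j=0$. The relaxed system is time invariant, and its inputs are those $\omega_j$ for which $\theta_j>0$ and $p_j>-1$.

Let $Q_j(\eta)=\gamma|\mathcal P_j\eta|^2-|\mathcal R_j\eta|^2$ and $Q=\sum_j\theta_jQ_j(\eta_j)$. For $p_j>-1$, the form $Q_j$ is negative definite in $\omega$, by \eqref{hf} or because $F_0=0$. Multiply a harmonic solution of the relaxed system by a smooth cutoff $\chi(\sigma/T)$, and add \eqref{coerc} for its real and imaginary parts. The right-hand side is $O(1/T)$, while the left-hand side is proportional to $T$. This gives the frequency condition of the KYP lemma, which provides a matrix $P_0$.

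Define symmetric matrices $S_j$ by
\[
\zeta^\T S_j\zeta=\max_\omega\bigl(2\zeta^\T P_0\cA_j\eta+Q_j(\eta)\bigr),\qquad \eta=(\zeta,L\hat x,\omega).
\]
Then $S=\theta_1S_1+\theta_2S_2<0$. Put $P_1=(S_2-S_1)/(2(p_1-p_2))$, or $P_1=0$ if $p_1=p_2$. Since $\sum_j\theta_jp_j=0$, we have $S_j+2p_jP_1=S$ for both $j$.

The form \eqref{Psi} does not contain $w$ if $p_j=1$, and it does not contain $\omega$ if $p_j=-1$. Omit these variables. For $h=\tau=0$, the form is then negative definite on $\{w=L\hat x\}$. With $M=\lambda I$ and $\lambda$ large, it is negative definite in all remaining variables. This persists for small $h$ and $\tau\in[0,\hy]$.
\end{proof}

\begin{remark}
We do not claim that $\hat g$ is below the bound of \cite{ST} for every system and every delay size. When both bounds are available, one can use the smaller.
\end{remark}

\subsection{Actuator and physical perturbations}

The method of \cite{ST} rests on a functional $\bar V\ge0$ that vanishes on the zero history and satisfies $\dot{\bar V}\le|\yr|^2-\gamma|\yp|^2$. Whatever the form of the functional, this implies
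\begin{equation}\label{causal}
\gamma\int_{-\infty}^T|\yp|^2dt\le\int_{-\infty}^T|\yr|^2dt\qquad\text{for all }T .
\end{equation}

\begin{corollary}\label{cor}
Let the performance output be exposed. Then \eqref{causal} fails for every $\gamma>0$, already for the constant delay $\ty=\hy$. In particular, the LMIs of \cite[Theorem~1]{ST} are infeasible. If the delay-free gain is finite, then \eqref{four} is feasible for every $\mu<\infty$, and both $\OOG$ and $\hat g$ are of exact order $\mu$ as $\mu\to\infty$.
\end{corollary}

\begin{proof}
Apply the input from the proof of Theorem~\ref{thm:finite}(iii), with $\ty=\hy$. Up to time $\hy$ the controller receives zero. Thus $\yr=0$ and $w=0$ on $[0,\hy]$, while $\yp$ has positive energy there. The remaining claims follow from Theorems~\ref{thm:finite} and~\ref{thm:small}.
\end{proof}

\section{Numerical example}

We first consider a sensor perturbation in the delay class of \cite{ST}. Take $\mu=\infty$, $\hu=\hy=0.1$ and any $\du,\dy\in[0,1]$. Let
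\[
A=B=H=1,\quad D=0,\quad C=\begin{bmatrix}1\\ \alpha\end{bmatrix},\quad
\Gamma_{\rm y}=\begin{bmatrix}1\\0\end{bmatrix},\quad K=[2,\ 0],\quad L=-2,
\]
with $\alpha\ne0$ and $\Gamma_{\rm u}=\Gamma_{\rm p}=0$. The first sensor is compromised, and the second is secure but weak. The reduction gives $A_0=1$ and $C_0=(0,\alpha)^\T$. The function $C_0e^{s}$ has no zeros, so (D) holds.

For zero delays, the transfer functions from $a_{\rm y}$ to $\yp$ and to $\yr$ are, respectively,
\[
-\frac4{(s+1)^2}\qquad\text{and}\qquad\Bigl(\frac{s-1}{s+1},\ -\frac{2\alpha}{s+1}\Bigr)^{\T}.
\]
Slowly varying inputs show that $\OOG\ge16/(1+4\alpha^2)$. For the input $a_{\rm y}(t)=e^t$, $t\ge0$, the ratio of the performance energy to the residual energy on $[0,T]$ tends to $\alpha^{-2}$. By \eqref{causal}, no nonnegative functional can certify a bound below $\alpha^{-2}$.

The LMIs \eqref{four} have a solution that can be checked by hand. With $u=L\hat x$, take
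\[
\gamma=\frac1{17.5},\qquad M=1.2,\qquad \zeta^\T(P_0+\tau P_1)\zeta=-\gamma\xi^2+(0.0595+0.06\tau)u^2 .
\]
Write $r=(r_1,r_2)$ and $v=-u-4r_1$. Then $\eta^\T\Psi\eta=(1-p)\Psi_1+(1+p)\Psi_2$, where
\begin{align*}
\Psi_1&=-\gamma(\xi+w)^2+\gamma w^2-0.06u^2-1.2(w-u)^2,\\
\Psi_2&=-0.0025u^2+(0.12\tau-0.006)uv-0.0145v^2-r_2^2 .
\end{align*}
We have $\Psi_1\le0$ by the Cauchy--Schwarz inequality, since $1/0.06+1/1.2=17.5$. We have $\Psi_2\le0$ for $\tau\in[0,0.1]$, since $0.003^2<0.0025\cdot0.0145$. For $\alpha=0.01$, this gives
\[
15.99\le\OOG\le\hat g\le17.5,
\]
whereas any bound obtained from \cite[Theorem~1]{ST} is at least $10^4$. The ratio between the two bounds is unbounded as $\alpha\to0$.

\subsection{A third-order plant}

Next, consider the plant from the first example of \cite{ST},
\[
A=\begin{bmatrix}1&-2&-1\\0&-0.5&0\\0&0&-0.1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\\1\end{bmatrix},\quad
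C=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},\quad H=[0,\ 1,\ 0],\quad D=1,
\]
with any stabilizing gains $K$ and $L$. Suppose, as in \cite{ST}, that only the second sensor is perturbed. The single unstable mode appears in the secure sensor as $e^s$, so (D) holds. By Theorem~\ref{thm:finite}, the gain is finite for all delay bounds.

Suppose instead that the only perturbation is physical, with $\Gamma_{\rm p}=B$. The performance output is exposed, so the LMIs of \cite{ST} are infeasible for every $\hy>0$. For $\mu=\infty$ the gain is indeed infinite. For $\mu<\infty$, the reduction gives $\xi=(x_1,x_2-x_3)$, $\omega=x_3$ and
\[
\dot\xi_1=\xi_1-2\xi_2-3\omega,\qquad \dot\xi_2=-0.5\xi_2-0.4\omega,\qquad z=(\xi_1,\omega),\qquad y=\xi_2+w+\omega .
\]
Here $(C_0,A_0)$ is observable and $F_0=1$. Hence $1+\mu\le\OOG\le\hat g\le c(1+\mu+h^2)$ for all delay bounds.

\section{Conclusions}

For nominally stable observer-based loops, and outside the sampling case, finiteness of the output-to-output gain under time-varying delays is decided by an algebraic test on the plant. If the loop is also uniformly exponentially stable over the delay class, the sufficient condition of \cite{ST} can be replaced by a necessary and sufficient one, whose bounds converge to the true gain. LMIs of fixed size are asymptotically exact for small delays, and they detect finiteness for all delay sizes when the rate of the measurement delay is bounded below. An efficient method for computing the exact value, and a complete finiteness criterion in the sampling case, remain open.

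\end{document}
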